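# The Temperature Barrier: Separating Data Poisoning from Model Poisoning in Bias-Free ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated client that controls its training code can submit any gradient. A client that controls only its data must obtain its gradient by honest backpropagation. We determine the difference for fully connected, bias-free ReLU and leaky-ReLU classifiers of any depth under cross-entropy, when poisoned inputs may have any norm and batches may be large. For generic weights that satisfy a *steerability* condition, the known neuron balance equations leave exactly one further constraint: data can raise the model's confidence only at a bounded rate. Every balanced gradient strictly within this bound is produced exactly by some batch. Steerability holds for almost all weights of tapered leaky-ReLU networks. It also holds with high probability near Gaussian initialization, if the input and hidden widths exceed a multiple of the logarithm of the largest width. As a consequence, the poisoning threshold that Lu, Kamath and Yu proved necessary is also sufficient for these networks, even to make the target a local minimum. From almost every tapered leaky-ReLU model, three local steps on chosen batches reach any prescribed model, so the gap disappears. Finally, a fixed dataset reproduces the temperature scaling attack at temperature $\tau$ if and only if it has at least $\tau$ times the weight of the attacker's original data.

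## I. Introduction

The threat model of a federated system depends on which part of a client the adversary controls. *Model poisoning* requires changing the training software. *Data poisoning* requires only supplying examples to software that runs correctly. Protecting the software helps to the extent that the second capability is weaker than the first, and quantifying that gap is an open problem listed by Kairouz et al. [2].

The temperature scaling attack (TSA) of Lee et al. [1] gives the problem a concrete form. Malicious clients change their softmax temperature and learning rate together. In experiments, the global model keeps its accuracy while its confidence shifts. The attack modifies the training code, and its authors ask whether poisoned data could have a similar effect.

One obstruction is known. Lu, Kamath and Yu [3] showed that an example can push the scale of the logits upward only by a bounded amount. They obtained an exact poisoning threshold for linear models with scalar output, and a necessary threshold for multiclass models and neural networks. A deep network has many other parameter directions, however, and the gradient of one example has rank at most one in every layer. There could be many further obstructions.

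We show that, for a broad class of networks, there are none beyond the known symmetries. Throughout, the networks are fully connected and bias-free, the loss is cross-entropy, and the attacker may use large batches with inputs of any norm. The contributions are as follows.

**An exact description of the gap:** For generic, steerable ReLU or leaky-ReLU networks, the gradients of datasets fill a half-space of the balanced gradients, up to its boundary (Theorem 1). The constrained direction is the one that changes temperature. Theorem 2 proves steerability for almost all tapered leaky-ReLU networks, and with high probability near Gaussian initialization under a logarithmic width condition.

**A sharp poisoning threshold:** For the same networks, a poisoned fraction $\varepsilon$ can make a target a local minimum if its over-confidence on clean data is below $\varepsilon\kappa/(1-\varepsilon)$ (Theorem 3). Here $\kappa$ depends only on the number of classes. Above this value the target cannot be stationary, by [3].

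**The effect of local training:** From almost every tapered leaky-ReLU model, three honest SGD steps on chosen batches reach any prescribed model (Theorem 4).

**The price of TSA, and a defense:** A fixed dataset needs exactly $\tau$ times the attacker's weight to reproduce TSA at temperature $\tau$ (Theorem 5). With one gradient per round and bounded honest gradients, enforcing the half-space bounds time-averaged over-confidence under arbitrary client heterogeneity (Proposition 1).

## II. Background and Related Work

### A. Data Poisoning and Model Poisoning

Farhadkhani et al. [4] prove an equivalence between the two attacks for personalized learning systems with a PAC-type guarantee, such as linear and logistic regression. Bouaziz et al. [5] invert malicious gradients into poisoned inputs for neural networks by numerical optimization. Shumailov et al. [6] steer SGD by reordering batches. These works do not determine the set of gradients that data can produce in a deep network.

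The closest work is [3], which expresses the reachability of a target through the convex hull of example gradients. Inequality (2) below is due to that paper. Its binary constant also appears in machine teaching [7]. Our contribution is the converse.

### B. Model Confidence and Temperature Scaling

Fix a depth $L\ge2$, an input dimension $n_0$, hidden widths $n_1,\dots,n_{L-1}\ge2$, and $n_L=C\ge2$ classes. The network with weights $\theta=(W_1,\dots,W_L)$ computes

$$h_0=x,\qquad u_l=W_lh_{l-1},\qquad h_l=\sigma(u_l),\qquad z=W_Lh_{L-1},$$

where $\sigma(u)=\max(u,au)$ and $0\le a<1$. We call $W_L$ the *head*. Its mean row neither affects probabilities nor receives a gradient, so we take its columns to sum to zero. Let $\Theta$ be the resulting Euclidean parameter space.

Write $p=\operatorname{softmax}(z)$ and $\ell(z,y)=-\log p_y$. Let $F_D$ be the mean loss over a dataset or distribution $D$. Gradients are computed by backpropagation, with any fixed slope at $u=0$.

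The *temperature direction* $\mathbf t(\theta)=(0,\dots,0,W_L)$ rescales the logits and changes no prediction. The derivative of the loss in this direction is

$$\Omega_D(\theta)=\langle\nabla F_D(\theta),\mathbf t(\theta)\rangle=\mathbb E_D[-\log p_y-H(p)],\tag{1}$$

where $H$ is entropy. We call $\Omega_D$ the *over-confidence*: it is the loss that the model incurs minus the loss that it predicts. Every dataset gradient $g$ satisfies

$$\langle g,\mathbf t(\theta)\rangle\ge-\kappa,\qquad\text{where }\kappa>0\text{ solves }\ \kappa e^{\kappa}=(C-1)/e.\tag{2}$$

For $C=2$, $10$ and $100$, the constant $\kappa$ is about $0.28$, $1.10$ and $2.63$.

TSA trains at temperature $\tau$ with learning rate $\beta\tau$. It is therefore gradient descent with learning rate $\beta$ on the field

$$g^{\tau}_D(\theta)=\tau\nabla_\theta\,\mathbb E_D\,\ell(z/\tau,y).\tag{3}$$

### C. Geometry of ReLU Networks

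Let $N$ be the number of hidden neurons. Define $Q(\theta,g)\in\mathbb R^N$ from the incoming and outgoing weights of each neuron $k$:

$$Q_k(\theta,g)=\langle\theta_{\mathrm{in}(k)},g_{\mathrm{in}(k)}\rangle-\langle\theta_{\mathrm{out}(k)},g_{\mathrm{out}(k)}\rangle.$$

Multiplying a neuron's incoming weights by a positive number and dividing its outgoing weights by that number preserves the logits. Because of this *rescaling* symmetry, every dataset gradient satisfies the *balance equations* $Q(\theta,g)=0$ [8]. Marcotte et al. [9] study when such conservation laws are complete. Our question also concerns one-sided laws.

Identifiability of ReLU networks from their real-valued outputs is studied in [10], [11], and generic transversality of their kinks in [12]. We use inputs that lie both on a kink and on the decision boundary. Such inputs are the *dual points* of hard-label model extraction [13]. Mattei and Loureiro [14] characterize temperature scaling among linear transformations of the logits by its preservation of predictions. Our Lemma 2 is a first-order statement of this kind for all weights of a deep network.

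## III. Threat Model

**Goals and Capability.** A model poisoner submits any vector in $\Theta$. A data poisoner wants the same result but supplies only examples $(x,y)\in\mathbb R^{n_0}\times[C]$, which an unmodified client processes. The data poisoner knows the current model in Theorems 1 and 4, and knows the target and its clean gradient in Theorem 3. The attack in Theorem 5 needs no such knowledge.

**Assumptions.** Inputs have no norm limit, and the attacker may use a sufficiently large batch. When there are several local steps, the attacker chooses the batch for each step. The optimizer is plain SGD. The attacker has no control over the loss, the learning rate or the server.

## IV. The Temperature Barrier

### A. Rationale

Consider an input at which two classes tie for the top logit. Multiplying it by a large number preserves the tie and magnifies its gradient, and the label determines the sign. Data can therefore exert an arbitrarily large force, in either direction, on any weight change that moves the decision boundary.

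This does not work for temperature. An example rewards higher confidence only while the model is still uncertain about it, and magnifying a correctly classified input removes that uncertainty.

Every limit on data poisoning must thus come from a weight change that leaves the decision boundary in place. The main step of the proof shows that, to first order, temperature is the only such change that affects the logits.

### B. Overall Workflow

To imitate a gradient, the attacker first chooses examples that set its component in the temperature direction. Magnified boundary examples then supply the remaining components. Finally, the attacker rounds the mixture weights to integer counts and removes the rounding error by adjusting the norms of some inputs.

### C. Theoretical Analysis

A *pattern* $\pi$ assigns a slope in $\{a,1\}$ to every hidden neuron. Fixing a pattern makes the network linear in $x$. We write $u_k^\pi$, $h_l^\pi$ and $z^\pi$ for the resulting pre-activation of neuron $k$, activations of layer $l$, and logits.

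**Assumption 1 (Generic weights).** For every pattern $\pi$ and all classes $i\ne j$:

1. No weight is zero, and any three rows of $W_L$ are affinely independent.
2. If $\pi$ has a nonzero slope in every hidden layer, then the derivative $b_k$ of $z_i^\pi-z_j^\pi$ with respect to the output of any hidden neuron $k$ is nonzero.
3. If $h^\pi_{L-1}(x)\ne0$, then those linear forms among the $u_k^\pi$ and $z_i^\pi-z_j^\pi$ that vanish at $x$ are linearly independent.

**Assumption 2 (Steerability).** Let $I$ be any set of at most four hidden neurons, with at most two in any layer. Let $\zeta\in\mathbb R^C$ have zero sum. Then some input $x$ satisfies $u_k(x)=0$ for all $k\in I$, $z(x)=\zeta$, and $h_{L-1}(x)\ne0$.

Assumption 2 asks the input to solve at most $C+3$ equations at a time, however large the network is.

**Theorem 1 (Temperature barrier).** *Suppose $\theta$ satisfies Assumptions 1 and 2, and let $g\in\Theta$.*

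*(a) If $g$ is the mean gradient of a dataset, then $Q(\theta,g)=0$ and $\langle g,\mathbf t(\theta)\rangle\ge-\kappa$.*

*(b) If $Q(\theta,g)=0$ and $\langle g,\mathbf t(\theta)\rangle>-\kappa$, then for every sufficiently large $M$ some dataset of $M$ examples has mean gradient exactly $g$.*

Call an architecture *tapered* if $n_0\ge n_1$ and $n_l\ge n_{l+1}+2$ for $1\le l<L$. An example is 784–300–100–10. Let $n_-$ and $n_+$ be the smallest and largest of $n_0,\dots,n_{L-1}$.

**Theorem 2 (Validity of the assumptions).**

*(a) Assumption 1 holds for almost every $\theta$.*

*(b) If $a>0$ and the architecture is tapered, Assumption 2 holds for almost every $\theta$.*

*(c) Let $0\le a<1$. There are $A,c>0$, depending only on $L$ and $C$, with the following property. Suppose $n_-\ge A\log n_+$, and draw each $W_l$ with independent $\mathcal N(0,1/n_{l-1})$ entries. With probability at least $1-e^{-cn_-}$, every network with*

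$$\max_l\|W_l'-W_l\|_{\mathrm{op}}\le c\,(n_-/n_+)^{L/2}$$

*satisfies Assumption 2 after its head is centered.*

Part (c) covers plain ReLU, equal widths and expanding layers. When the widths are comparable, the permitted distance from initialization is a constant. All proofs are in the Appendix.

## V. Consequences for Attacks and Defenses

### A. The Poisoning Threshold

Call an input *smooth* if none of its hidden pre-activations is zero. Suppose that training minimizes $(1-\varepsilon)F_D+\varepsilon F_\nu$, where $D$ is clean and $\nu$ is poisoned.

**Theorem 3 (Sharp threshold).** *Let $\theta$ satisfy Assumptions 1 and 2, let $D$ be a finite dataset of smooth inputs, and let $0<\varepsilon<1$. If*

$$\Omega_D(\theta)<\frac{\varepsilon}{1-\varepsilon}\,\kappa,\tag{4}$$

*then some finitely supported distribution $\nu$ makes $\theta$ a local minimum of the poisoned objective, strict up to neuron rescaling. If the reverse strict inequality holds, no such $\nu$ makes $\theta$ stationary.*

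The second statement is the bound of [3]. The first shows that the cost of a target depends on it only through its over-confidence.

Shrinking the head sends $\Omega_D$ to zero without changing predictions. Hence the decision rule of any such network, however inaccurate, can be made a local minimum with any positive poisoning budget. In contrast, a target with $\Omega_D>0$ has the positive critical budget $\Omega_D/(\Omega_D+\kappa)$, even if it makes the same predictions as the clean model.

### B. Several Local Steps

Inequality (2) constrains a step relative to the weights at which it is taken. A large step orthogonal to those weights still increases their norm, and the next step faces a different half-space.

**Theorem 4 (Three steps remove the gap).** *Let $a>0$ and let the architecture be tapered. For almost every $\theta$, the following holds for every target $\theta^\star\in\Theta$, learning rate $\beta>0$ and number of steps $E\ge3$. There are $E$ batches, of any sufficiently large common size, on which SGD started at $\theta$ ends exactly at $\theta^\star$.*

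In this setting a data poisoner can upload any model that a model poisoner can, including the output of TSA at any temperature. Verifying the client's code gives no protection unless the code also restricts its inputs, batches or steps.

### C. Case Study: The Temperature Scaling Attack

Theorems 1 and 4 let the poison depend on the current model. The next result concerns one dataset that must work at every model. It uses neither assumption.

**Theorem 5 (Price of TSA).** *Let $D$ be a finite dataset on which some model has no tie for the top logit, and let $\tau,\omega>0$. There is a finitely supported distribution $\nu$ with $\omega\nabla F_\nu(\theta)=g^\tau_D(\theta)$ for all $\theta$ if and only if $\omega\ge\tau$.*

The construction divides each input by $\tau$, keeps its label, and pads the dataset with zero inputs. The under-confidence attack ($\tau<1$) therefore needs no extra aggregation weight. The over-confidence attack ($\tau>1$) needs $\tau$ times as much.

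For a single gradient at unchanged weight, Theorem 1 gives the criterion under its assumptions. The TSA gradient is realizable if $\mathbb E_D\langle z,e_y-\operatorname{softmax}(z/\tau)\rangle<\kappa$, and is not realizable if this quantity exceeds $\kappa$. As $\tau\to\infty$, the quantity tends to the mean centered logit of the true class.

### D. A Server-Side Defense

Consider a test of a single gradient that never rejects an honest batch, whatever its contents and size. Under the assumptions of Theorem 1, it must accept every balanced gradient that satisfies (2) strictly. Enforcing (2) nevertheless gives a guarantee.

**Proposition 1.** *Consider any architecture with a linear head, trained with one gradient per client per round and learning rate $\beta$. Honest clients have total weight $1-\varepsilon$ and pooled distribution $D$. They send unbiased batch gradients whose head blocks have norm at most $B$. The other clients are arbitrary. The server clips every head block to norm $B$, projects onto (2), and averages. Honest gradients are unchanged, and after $R$ rounds*

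$$\frac1R\sum_{r<R}\mathbb E\,\Omega_D(\theta_r)\le\frac1{1-\varepsilon}\left(\varepsilon\kappa+\frac{\|\mathbf t(\theta_0)\|^2}{2\beta R}+\frac{\beta B^2}{2}\right).$$

This is a finite-time form of the bound in [3]. It requires no validation data and no heterogeneity bound, and its first term matches the attack in Theorem 3. It does not protect accuracy or prevent under-confidence.

## VI. Discussion

**Other Architectures.** The magnification argument uses only homogeneity in the input, so it also applies to convolutional and residual ReLU networks without biases or normalization. In those networks, every linear constraint on dataset gradients still comes from a direction that preserves smooth ties to first order. We have not determined how many such directions there are.

**Practical Limitations.** The results are existence statements. We do not bound the input norms or batch sizes, and clipping inputs imposes further constraints. Theorem 3 creates a local minimum but does not show that training converges to it from a given start. For plain ReLU networks far from initialization, steerability remains an assumption.

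**Future Work.** Theorem 4 leaves open the case of two local steps and the case of plain ReLU. Attackers who can change only labels are also outside our analysis.

## VII. Conclusion

For generic, steerable, bias-free networks with unbounded inputs, one inequality separates the balanced gradients that a model poisoner can send from those that data can produce. It limits the growth of confidence, which is the effect sought by the high-temperature attack of Lee et al. The same inequality gives the exact poisoning threshold. In almost all tapered leaky-ReLU networks, three local steps remove the separation.

## Ethics Considerations

This work is theoretical and uses no personal data or deployed system. The constructions could inform attacks. They also identify checks that defenders can apply, namely limits on input norms, on individual local steps and on the temperature component of gradients.

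## Appendix: Additional Theoretical Details

### A. Notation and the Necessary Conditions

For $\lambda\in\mathbb R^N$, let $A_\lambda$ be the symmetric linear map on $\Theta$ that multiplies the weight from unit $m$ to unit $k$ by $\lambda_k-\lambda_m$. Here $\lambda$ is taken to be zero on inputs and outputs. The maps $e^{A_\lambda}$ are the neuron rescalings, and $\langle A_\lambda\theta,g\rangle=\langle\lambda,Q(\theta,g)\rangle$. Put $\mathcal V=\{A_\lambda\theta:\lambda\in\mathbb R^N\}$, so that $\mathcal V^\perp$ is the space of balanced gradients. Write $\mathbf t=\mathbf t(\theta)$.

*Proof of Theorem 1(a).* It suffices to treat one example. Since $\sigma'(u)u=\sigma(u)$, both terms of $Q_k$ equal the output of neuron $k$ times the derivative of the loss with respect to that output. Thus $Q_k=0$.

Next, $\langle g,\mathbf t\rangle=\langle z,p-e_y\rangle=-\log p_y-H(p)$. For fixed $p_y$, this is smallest when the other logits are equal. If $z_y$ exceeds them by $\gamma\in\mathbb R$, its value is

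$$-\frac{\gamma(C-1)}{e^\gamma+C-1}.$$

This is at least $-\kappa$ exactly when $(C-1)(\gamma-\kappa)e^{-\gamma}\le\kappa$. The left side has maximum $(C-1)e^{-\kappa-1}=\kappa$. Hence, as $z$ varies, $\langle z,p-e_y\rangle$ has range $[-\kappa,\infty)$. ∎

### B. Rigidity of the Decision Boundary

A *tie point* is a smooth input at which $z_i=z_j$ exceeds all other logits, for some $i\neq j$. Its *normal* is $\nabla_\theta(z_i-z_j)$. Let $\mathcal S$ be the span of all normals. A pattern is *compatible* with $x$ if it gives the true slope to every neuron with $u_k(x)\ne0$.

**Lemma 1.** *Under Assumption 1, let $h_{L-1}(x)\ne0$, let $\pi$ be compatible with $x$, and let $f=z_i-z_j$. Then $x$ is a limit of smooth inputs with pattern $\pi$. If $f(x)=0$, these inputs can be chosen with $f=0$.*

*Proof.* The linear network with pattern $\pi$ agrees with the true network at $x$. By Assumption 1(3), we can choose a direction $\Delta$ with the following values. For every neuron vanishing at $x$, $u_k^\pi(\Delta)$ is $1$ if $\pi$ gives it slope $1$, and $-1$ otherwise. If $f(x)=0$, also $f^\pi(\Delta)=0$. For small $\delta>0$, induction over the layers shows that $x+\delta\Delta$ is smooth, has pattern $\pi$, and gives the same values in both networks. ∎

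**Lemma 2 (Rigidity).** *Under Assumptions 1 and 2, $\mathcal S^\perp=\mathcal V\oplus\mathbb R\mathbf t$.*

*Proof.* Directions in $\mathcal V$ do not change the logits, and $\mathbf t$ changes them at rate $z$. Both are therefore orthogonal to every normal. Also $\mathbf t\notin\mathcal V$, because some smooth input has $z\ne0$.

Conversely, let $v=(V_1,\dots,V_L)\perp\mathcal S$. A dot denotes the derivative in direction $v$ with the pattern held fixed. Fix $f=z_i-z_j$. For any permitted set $I$, Assumption 2 gives a *witness*: an input with $h_{L-1}\neq0$ at which the neurons of $I$ vanish and $z_i=z_j$ exceeds the other logits.

Let $\pi$ be compatible with a witness. By Lemma 1, the tie points with pattern $\pi$ contain a nonempty open subset of $\ker f^\pi$. The linear form $\dot f^\pi$ vanishes there, so

$$\dot f^\pi\in\operatorname{span}(f^\pi).\tag{5}$$

Every hidden layer has a nonzero activation at a witness, so Assumption 1(2) applies to $\pi$.

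*Step 1: each kink stays in place.* Let $k\ne k'$ be neurons of one layer that belong to $I$. Switching the slope of $k$ gives a compatible pattern $\pi'$ with

$$f^{\pi'}-f^\pi=\pm(1-a)\,b_k\,u_k^\pi.$$

This is an identity in the weights. Differentiate it and apply (5) to both patterns. Since $b_k\ne0$, we obtain $\dot u_k^\pi\in\operatorname{span}(u_k^\pi,f^\pi)$.

Switching $k'$ changes neither $u_k^\pi$ nor $\dot u_k^\pi$. Applying the preceding conclusion to that pattern gives

$$\dot u_k^\pi\in\operatorname{span}\big(u_k^\pi,\ f^\pi\pm(1-a)b_{k'}u_{k'}^\pi\big).$$

The forms $u_k^\pi,u_{k'}^\pi,f^\pi$ are independent and $b_{k'}\ne0$. The two planes therefore meet in a line, and

$$\dot u_k^\pi\in\operatorname{span}(u_k^\pi)\quad\text{for every compatible }\pi.\tag{6}$$

*Step 2: each hidden row is rescaled.* We show by induction on $l<L$ that, after subtracting elements of $\mathcal V$, we may assume $V_1=\dots=V_l=0$. Suppose this holds through layer $l-1$. Let $w$ and $w'$ be the rows of $W_l$ and $V_l$ belonging to neuron $k$. Then (6) reads

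$$w'\cdot h^\pi_{l-1}=\alpha_\pi\,w\cdot h^\pi_{l-1}\tag{7}$$

for scalars $\alpha_\pi$. If $l=1$, this says that $w'$ is parallel to $w$.

If $l>1$, take $I=\{k,k',m,m'\}$, where $m,m'$ are any two neurons of layer $l-1$. Switching $m$ gives a pattern $\pi'$ and adds $\gamma u_m^\pi e_m$ to $h_{l-1}^\pi$, where $\gamma=\pm(1-a)$. Equation (7) for the two patterns yields

$$\alpha_\pi u_k^\pi+\gamma w'_mu_m^\pi=\alpha_{\pi'}\big(u_k^\pi+\gamma w_mu_m^\pi\big).$$

Independence of $u_k^\pi$ and $u_m^\pi$ forces $w'_m=\alpha_\pi w_m$. Likewise $w'_{m'}=\alpha_\pi w_{m'}$. The pair was arbitrary and $w$ has no zero entry, so $w'$ is parallel to $w$.

Thus each row of $V_l$ is some multiple $\lambda_k$ of the same row of $W_l$. Subtracting $A_\lambda\theta$, with $\lambda$ supported on layer $l$, sets $V_l$ to zero and leaves earlier blocks unchanged.

*Step 3: the head is rescaled.* Now only $V_L$ remains. Let $w$ and $w'$ be the differences of rows $i$ and $j$ in $W_L$ and $V_L$. By Assumption 1(2), $w$ has no zero entry. Equation (5) has the form (7). Take $I$ to be any two neurons of the last hidden layer, and repeat the switching argument with $f^\pi$ in place of $u_k^\pi$. It gives $w'=c_{ij}w$.

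For three classes, the row differences around the triangle sum to zero. Affine independence then forces the three constants to agree. Hence all $c_{ij}$ equal one constant $c$. Since both heads are centered, $V_L=cW_L$. ∎

### C. Proof of Theorem 1(b)

Write $g(x,y)$ for the gradient of one example. Let $\mathcal G\subseteq\mathcal V^\perp$ be the convex hull of these gradients over smooth inputs.

*The closure is a half-space.* Let $x$ be a tie point for classes $i,j$, with normal $\mathbf n$. By homogeneity, as $s\to\infty$,

$$g(sx,j)/s\to\mathbf n/2,\qquad g(sx,i)/s\to-\mathbf n/2.$$

For $g_0\in\overline{\mathcal G}$ and $c>0$, the convex combinations $(1-c/s)g_0+(c/s)g(sx,y)$ tend to $g_0\pm c\mathbf n/2$. Therefore $\overline{\mathcal G}+\mathcal S=\overline{\mathcal G}$.

By Lemma 2, $\mathcal S=\mathcal V^\perp\cap\mathbf t^\perp$. So membership of a balanced vector in $\overline{\mathcal G}$ depends only on its inner product with $\mathbf t$. By Assumption 2 and Lemma 1, the logits of smooth inputs are dense among centered vectors. Appendix A now gives

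$$\overline{\mathcal G}=\{g\in\mathcal V^\perp:\langle g,\mathbf t\rangle\ge-\kappa\}.$$

A convex set has the same relative interior as its closure. Thus the given $g$ is interior, within $\mathcal V^\perp$, to the convex hull of finitely many example gradients $g_1,\dots,g_q$.

*Equal weights.* For smooth $x$, the curve $s\mapsto g(sx,y)$ lies in $\mathcal V^\perp$. The difference of the curves for labels $j$ and $i$ is $s\nabla_\theta(z_i-z_j)(x)$. These vectors span $\mathcal V^\perp$, since they include all normals and a vector not orthogonal to $\mathbf t$. Hence the velocities of the curves at $s=1$ also span $\mathcal V^\perp$.

Choose $r$ curves whose velocities form a basis. By the inverse function theorem, sums of $r$ example gradients cover a ball in $\mathcal V^\perp$, with some center $b$ and radius $\rho>0$. Sums of $Kr$ example gradients then cover the ball with center $Kb$ and radius $K\rho$. Fix $K$ with $K\rho>\sum_i\|g_i\|$.

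For all large $M$, the vector $(Mg-Kb)/(M-Kr)$ is in the convex hull of the $g_i$. Multiply its weights by $M-Kr$ and round each up or down, preserving their sum. This gives $M-Kr$ examples whose gradients sum to within $\sum_i\|g_i\|$ of $Mg-Kb$. The remaining $Kr$ examples can be chosen to make the total exactly $Mg$. ∎

### D. Proof of Theorem 2

*Part (a).* Conditions 1 and 2 exclude the zeros of finitely many nonzero polynomials. For condition 2, the polynomial is nonzero because a path of nonzero slopes leads from the output of $k$ to the head.

For condition 3, order the neurons by layer and put $z_i-z_j$ last. Suppose the condition fails at $x$. Take the first vanishing form that lies in the span of the earlier vanishing forms, and write it as $w\cdot h^\pi_{l-1}$. Let $K$ be the common kernel of those earlier forms. Then $w$ annihilates $h_{l-1}^\pi(K)$. This subspace is nonzero, since it contains $h^\pi_{l-1}(x)$.

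For a fixed pattern and a fixed set of earlier forms, the subspace does not depend on $w$. The event therefore has measure zero by Fubini's theorem, and there are finitely many such events.

*Part (b).* For almost every $\theta$, the matrix $W_1$ is onto, and each later matrix remains onto after any two columns are deleted. For the head, "onto" refers to the centered vectors, and the reduced head has a nonzero kernel because $n_{L-1}-2\ge C$. Choose $h_{L-1}\ne0$ that vanishes on the neurons of $I$ in that layer and satisfies $W_Lh_{L-1}=\zeta$. Since $\sigma$ is a bijection, we can solve backward through the layers, setting the coordinates in $I$ to zero.

The exceptional sets used in (a) and (b) are semialgebraic and null. They are therefore contained in the zero set of one nonzero polynomial $\mathcal P$, which we use in Appendix F.

*Part (c).* We construct inputs by passing backward through the transposed weights, an idea related to [15]. We use two standard bounds:

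- For $r\le n$, the singular values of a standard Gaussian $r\times n$ matrix lie within $\sqrt n\pm(\sqrt r+u)$ with probability at least $1-2e^{-u^2/2}$ [16].
- For $n\ge3$, a function of a uniform rotation in $SO(n)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-c_0nu^2}$. Here $c_0>0$ is absolute [17].

Constants below depend only on $L$ and $C$. Fix $I$ and delete the outgoing columns of its neurons, obtaining matrices $\bar W_l$. In this pruned network, let $\bar u_l$ and $h_l$ refer to the neurons outside $I$. Let $\Phi(x)\in\mathbb R^r$, with $r=|I|+C$, list the pre-activations in $I$ and the uncentered logits.

It suffices to show that $\Phi$ is onto. At a preimage of $(0,\zeta+\mathbf 1)$, the pruned and original networks agree, and $h_{L-1}\ne0$.

*Backward construction.* Set $P_L=\mathrm{Id}_C$. Given $P_l$ with orthonormal rows, put $G_l=P_l\bar W_l$. Write its polar decomposition as $G_l=S_lO_l$, where $O_l$ has orthonormal rows. For $l\ge2$, let $P_{l-1}$ act as the identity on the neurons of $I$ in layer $l-1$, and as $O_l$ on the others.

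The matrix $P_l$ depends only on later layers. By Gaussian conditioning, we may therefore write

$$\bar W_l=P_l^\top G_l+(\mathrm{Id}-P_l^\top P_l)\widetilde W_l,\tag{8}$$

where all $G_l$ and $\widetilde W_l$ are independent with $\mathcal N(0,1/n_{l-1})$ entries.

*One input.* Fix a unit vector $v\in\mathbb R^r$ and take $x=O_1^\top v$. Let $\delta>0$ be a small constant. Except with probability $e^{-c'n_-}$, all layers satisfy $\|S_l-\mathrm{Id}\|_{\mathrm{op}}\le\delta$ and $\|W_l\|_{\mathrm{op}}\le3\sqrt{n_+/n_-}$, and all hidden layers satisfy

$$\|\bar u_l\|\le\|O_{l+1}\bar u_l\|+2\sqrt{n_l/n_{l-1}}\,\|h_{l-1}\|,\tag{9}$$

$$\big\|O_{l+1}|\bar u_l|\big\|\le\delta\sqrt{n_-/n_l}\,\|\bar u_l\|.\tag{10}$$

The matrix bounds follow from the first cited result. For the others, note that $h_{l-1}$ and $G_l$ are jointly independent of $G_{l+1}$ and $\widetilde W_l$. Condition on them and write $O=O_{l+1}$. By (8),

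$$\bar u_l=O^\top b+(\mathrm{Id}-O^\top O)\xi.$$

Here $b$ is fixed, $O$ is a uniform frame, and $\xi$ is an independent isotropic Gaussian with coordinate variance $\|h_{l-1}\|^2/n_{l-1}$. This proves (9).

It also shows that the law of $(O,\bar u_l)$ is invariant under $(O,\bar u_l)\mapsto(OU^\top,U\bar u_l)$ for rotations $U$. For fixed unit vectors $o,e$, the function $U\mapsto\langle Uo,|Ue|\rangle$ is $2$-Lipschitz. Its mean is zero, because $(Uo,Ue)$ and its negative have the same law. The second cited result, applied to each of the at most $r$ rows of $O$, proves (10).

Put $y_l=O_{l+1}h_l$ and $m_l=\sqrt{n_-/n_l}\,\|\bar u_l\|$, with $y_0=v$ and $m_0=1$. We have

$$P_lu_l=S_ly_{l-1},\qquad y_l=\tfrac{1+a}{2}\,O_{l+1}\bar u_l+\tfrac{1-a}{2}\,O_{l+1}|\bar u_l|,$$

where $u_L=z$. By (9) and (10),

$$m_l\le(1+\delta)\|y_{l-1}\|+2m_{l-1},\qquad\|y_l\|\le(1+\delta)\|y_{l-1}\|+\delta m_l.$$

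Both sequences are thus bounded by a constant. Up to errors $O(\delta)$, layer $l$ reads off the coordinates of $y_{l-1}$ that belong to its neurons in $I$, and passes on the rest multiplied by $(1+a)/2$. Consequently

$$\Phi(O_1^\top v)=\Lambda v+O(\delta),\tag{11}$$

where $\Lambda$ is a fixed diagonal matrix with diagonal entries in $[2^{-L},1]$.

*All inputs.* The map in (11) has Lipschitz constant $n_+^{O(1)}$. Take a union bound over a net of $n_+^{O(1)}$ unit vectors and over the $n_+^{O(1)}$ sets $I$. If $A$ is large, (11) holds for all $v$ and $I$ with probability at least $1-e^{-cn_-}$. If $c$ is small, the operator norm bounds show that the permitted weight perturbation adds only $O(\delta)$ to (11), with $O_1$ held fixed.

Choose $\delta$ so that $\Psi(v)=\Lambda^{-1}\Phi(O_1^\top v)$ satisfies $\|\Psi(v)-v\|\le\|v\|/2$. By homogeneity, this holds for all $v$. For any $y$, the map $v\mapsto y+v-\Psi(v)$ sends the ball of radius $2\|y\|$ to itself. Brouwer's theorem gives a solution of $\Psi(v)=y$, so $\Phi$ is onto. ∎

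### E. Proof of Theorem 3

Stationarity in direction $\mathbf t$, together with (2), gives $(1-\varepsilon)\Omega_D\le\varepsilon\kappa$. This proves the second statement.

Under (4), choose $\delta\in(0,1)$ with $(1-\varepsilon)\Omega_D<\varepsilon(1-\delta)\kappa$. Appendix C gives a dataset $\nu_1$ of smooth inputs with gradient

$$-\frac{1-\varepsilon}{\varepsilon(1-\delta)}\,\nabla F_D(\theta).$$

Call an input *self-labeled* if its label has the distribution $p$ predicted by $\theta$. A smooth self-labeled input has zero expected gradient at $\theta$. Its expected Hessian there is

$$\sum_{i<j}p_ip_j\,\nabla_\theta(z_i-z_j)\,\nabla_\theta(z_i-z_j)^\top.\tag{12}$$

Let $\nu_0$ be one smooth self-labeled input with $z\ne0$. Choose finitely many tie points $x_r$ whose normals $\mathbf n_r$ span $\mathcal S$. Let $\mu_s$ be uniform over the self-labeled inputs $sx_r$. Then

$$\nu=(1-\delta)\nu_1+\tfrac\delta2\nu_0+\tfrac\delta2\mu_s$$

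makes $\theta$ stationary for every $s>0$.

Let $\mathcal H$ be the Hessian of the poisoned objective without the $\mu_s$ term. Every example loss is convex along $\mathbf t$, and strictly so when $z\ne0$. Thus $\mathbf t^\top\mathcal H\mathbf t>0$. By (12), for large $s$ the full Hessian is at least

$$\mathcal H+cs^2\sum_r\mathbf n_r\mathbf n_r^\top$$

for some $c>0$. On $\mathcal S\oplus\mathbb R\mathbf t$, the added form vanishes only on $\mathbb R\mathbf t$. By compactness of the unit sphere, the sum is positive definite on this subspace for large $s$.

By Lemma 2, the subspace is complementary to $\mathcal V$. The inverse function theorem then shows that every model near $\theta$ is a rescaling of a nearby point of $\theta+(\mathcal S\oplus\mathbb R\mathbf t)$. Rescaling preserves the objective, which proves the claim. ∎

### F. Proof of Theorem 4

Let $\mathcal R$ be the interior of the set of models satisfying both assumptions. It is invariant under neuron rescaling and positive scalar multiplication, and it contains $\{\mathcal P\ne0\}$. Assume $\mathcal P(\theta)\ne0$.

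Write $\xi\to\xi^+$ if

$$\xi\in\mathcal R,\qquad Q(\xi,\xi^+-\xi)=0,\qquad\langle\mathbf t(\xi),\xi^+-\xi\rangle\le0.$$

By Theorem 1, one SGD step on a large enough batch realizes such a move. Since $\theta\to\theta$, it suffices to find three moves from $\theta$ to $\theta^\star$.

*Step 1: an auxiliary model.* Choose $\psi\in\mathcal R$ whose entrywise products with $\theta$ take both signs in every hidden row and in the head. For example, negate the first column of each matrix of $\theta$ and perturb.

The function $\lambda\mapsto\|e^{A_\lambda}\psi\|^2$ tends to infinity with $\|\lambda\|$, because every hidden neuron lies on an input–output path with nonzero weights. At its minimum, $\varphi=e^{A_\lambda}\psi\in\mathcal R$ satisfies $Q(\varphi,\varphi)=0$. Rescaling preserves signs. Hence corresponding hidden rows $\theta_k,\varphi_k$ are linearly independent, and so are the two heads.

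We use the following observation, which follows by induction over layers.

(∗) If corresponding hidden rows of $\theta$ and $\varphi$ are independent, and $A_\lambda\theta+A_\mu\varphi$ vanishes before layer $l$, then $\lambda$ and $\mu$ vanish before layer $l$. For a hidden neuron $k$ of layer $l$, its row is then $\lambda_k\theta_k+\mu_k\varphi_k$.

In particular, the $2N+2$ linear functionals $Q(\theta,\cdot)$, $Q(\varphi,\cdot)$, $\langle\mathbf t(\theta),\cdot\rangle$ and $\langle\mathbf t(\varphi),\cdot\rangle$ are independent.

*Step 2: the first intermediate model.* Let $\mathcal A$ be the affine space on which $Q(\theta,\xi-\theta)=0$ and $\langle\mathbf t(\theta),\xi-\theta\rangle=0$. By independence, the linear system

$$\xi\in\mathcal A,\qquad Q(\varphi,\xi)=0,\qquad\langle\mathbf t(\varphi),\xi\rangle=-1$$

has solutions. For each hidden neuron $k$, pick a nonzero row $w_k$ orthogonal to $\theta_k$ and $\varphi_k$. This is possible because rows have length at least four. By (∗), the functional $\xi\mapsto w_k\cdot\xi_k$ is outside the span of the constraints, so it is nonconstant on the solution set. Choose a solution at which all these functionals are nonzero. Then $\xi_k$ and $\varphi_k$ are independent for every $k$.

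Applying (∗) to $\xi$ and $\varphi$ shows that $\varphi\mapsto(Q(\varphi,\varphi),Q(\varphi,\xi))$ has surjective derivative. We may therefore move $\xi$ slightly within $\mathcal A$ and adjust $\varphi$ slightly to keep both quantities zero.

The polynomial $\mathcal P$ is not identically zero on $\mathcal A$, since $\theta\in\mathcal A$. We can thus arrange $\xi\in\mathcal R$. The open conditions persist: $\varphi\in\mathcal R$, the independence in Step 1, and $\langle\mathbf t(\varphi),\xi\rangle<0$.

*Step 3: reaching the target.* For small $\delta>0$, we seek $\varphi'=e^{A_\lambda}\varphi$ and $\xi'\in\mathcal A$ with

$$Q(\varphi',\varphi')=\delta\,Q(\varphi',\theta^\star),\qquad Q(\xi',\varphi')=\delta\,Q(\xi',\xi').\tag{13}$$

At $\delta=0$, the pair $(\lambda,\xi')=(0,\xi)$ is a solution. The derivative of the first equation in $\lambda$ is the positive definite form $2\langle A_\lambda\varphi,A_\mu\varphi\rangle$. The derivative of the second along $\mathcal A$ is onto, by Step 1. The implicit function theorem gives solutions that tend to $(0,\xi)$ as $\delta\to0$.

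Put $\zeta=\varphi'/\delta\in\mathcal R$. We have $\theta\to\xi'$ because $\xi'\in\mathcal A$, and $\xi'\in\mathcal R$ for small $\delta$. Equations (13) are the balance conditions for $\zeta\to\theta^\star$ and $\xi'\to\zeta$. The two remaining quantities are

$$\langle\mathbf t(\xi'),\zeta-\xi'\rangle=\delta^{-1}\langle\mathbf t(\varphi'),\xi'\rangle-\|\mathbf t(\xi')\|^2,$$

$$\langle\mathbf t(\zeta),\theta^\star-\zeta\rangle=\delta^{-1}\langle\mathbf t(\varphi'),\theta^\star\rangle-\delta^{-2}\|\mathbf t(\varphi')\|^2.$$

Both are negative for small $\delta$. Hence $\theta\to\xi'\to\zeta\to\theta^\star$. ∎

### G. Proofs of Theorem 5 and Proposition 1

*Theorem 5.* Suppose $\omega\ge\tau$. With probability $\tau/\omega$, let $\nu$ output $(x/\tau,y)$ for $(x,y)\sim D$. Otherwise let it output the zero input, whose gradient is zero. Since $z(x/\tau)=z(x)/\tau$, we have $\omega\nabla F_\nu=g_D^\tau$.

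Conversely, suppose the two fields agree. Fix a model with no top ties on $D$, and multiply its head by $s>0$. The function

$$\chi(s)=\omega\,\mathbb E_\nu\ell(sz,y)-\tau\,\mathbb E_D\ell(sz/\tau,y)$$

has derivative zero, so it equals $\chi(0)=(\omega-\tau)\log C$. As $s\to\infty$,

$$\ell(sz,y)=s\big(\max_iz_i-z_y\big)+\log|\arg\max z|+o(1).$$

Since $\chi$ is constant, the terms linear in $s$ cancel. There are no top ties on $D$, so $(\omega-\tau)\log C=\omega\,\mathbb E_\nu\log|\arg\max z|\ge0$. ∎

*Proposition 1.* The proof of (2) uses only the linear head, so honest gradients pass both operations unchanged. The half-space contains zero, so projecting onto it does not increase the norm of a head block. The averaged gradient $g_r$ therefore satisfies

$$\|\mathbf t(\theta_{r+1})\|^2\le\|\mathbf t(\theta_r)\|^2-2\beta\langle g_r,\mathbf t(\theta_r)\rangle+\beta^2B^2.$$

Equation (1) for the honest clients and the projection for the others give

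$$\mathbb E\langle g_r,\mathbf t(\theta_r)\rangle\ge(1-\varepsilon)\,\mathbb E\,\Omega_D(\theta_r)-\varepsilon\kappa.$$

Take expectations in the first inequality, sum over $r<R$, and divide by $2\beta R(1-\varepsilon)$. ∎
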